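# An exact European formula for the Black–Scholes American put near expiry, and robust upper bounds under a volatility floor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely European options of one maturity can bound an American put, for a stock without dividends and a constant interest rate r > 0. Let ℓ = ln(1 + σ²/2r). In the Black–Scholes model with volatility σ, we construct one European payoff whose price equals the American put price on the whole continuation region, for all maturities with σ²T ≤ c₀ℓ²/(1 + ℓ). This payoff is not claimed to be nonnegative, but it is convex near the strike. For the same maturities it yields an upper bound by a long portfolio of European puts and cash. The bound holds in every model whose diffusive volatility is at least σ, with arbitrary jumps. Its error on the Black–Scholes continuation region is at most 2K exp(−c₁ℓ²/σ²T). The constants c₀, c₁ > 0 are absolute, but are not evaluated numerically.

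**KEYWORDS**
American option pricing, cheapest dominating European option, exercise boundary, robust upper bounds, static hedging

**JEL CLASSIFICATION**
C61, D81, G13

## 1 | INTRODUCTION

The early exercise premium of an American put is usually computed within a model, and it inherits the risk of that model. European prices can be read from the market, so it is attractive to bound American prices by European ones. Chen and Yeh (2002), Chaudhury (2006), and Chung and Chang (2007) do so with European claims whose value stays above the exercise payoff. Hobson and Neuberger (2017) and Hobson and Norgilas (2019) find the highest American price consistent with given European prices when the dynamics are unrestricted. Du, Xue, and Liu (2019) dominate the American put by a European put with a higher strike. They combine this bridge with the regret bounds of DeMarzo, Kremer, and Mansour (2016), and they close by asking for the optimal robust upper bound. In the Black–Scholes model their bridge overprices a short-dated at-the-money put by about rTK/2, which is of larger order than the premium itself.

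It is not clear, even in the Black–Scholes model, how much of this loss is unavoidable. Jourdain and Martini (2001) show that certain European prices coincide with American prices on the continuation region. For the put, Jourdain and Martini (2002) obtain good approximations, but prove that no member of their family is exact. Christensen (2014) computes the cheapest dominating European option by linear programming and observes a very small gap. Christensen, Kallsen, and Lenga (2022) note that the size of this gap was left open. They ask whether some European price (a) equals the American price on the continuation region and (b) dominates the exercise payoff everywhere. They give a sufficient condition, which they check numerically for the put. An exact decomposition into European claims with a continuum of maturities is classical (Carr, Jarrow, & Myneni, 1992; Jacka, 1991; Kim, 1990). With a single maturity, we know of no proof of (a) on any interval of maturities starting at expiry, and of no estimate showing that the gap is smaller than all powers of T.

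This paper proves both, for every r, σ > 0 and a stock without dividends. Let $\ell=\ln(1+\sigma^2/2r)$, the logarithmic distance from the strike to the perpetual exercise level. We construct a payoff with property (a) for all maturities up to a constant multiple of $\ell^2/(\sigma^2(1+\ell))$. This range covers any given maturity once r is small enough. We then turn the payoff into a bound that holds in all models with diffusive volatility at least σ. As a consequence, the gap on the Black–Scholes continuation region is at most $CK\exp(-c\ell^2/\sigma^2T)$ for all r, σ and T. For convex payoffs and spot prices at or above the strike, the form $e^{-c/T}$ is optimal unless the gap is zero. We do not decide whether the exact payoff has property (b).

The argument has two parts. First, the exercise boundary behaves like $\sqrt{T\ln(1/T)}$ at expiry, and we continue it analytically around this singularity, past negative maturities. Second, a contour integral along the continued boundary gives the European payoff, and a suitable choice of contour shows that the payoff is convex near the strike.

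Section 2 describes the models and the known facts we use. Section 3 constructs the payoff and the bound, and Section 4 studies tightness. Section 5 concludes. The lemmas are proved in the Appendix.

## 2 | THE EUROPEAN BRIDGE

Fix r, σ, K > 0. Let $\mathcal M_\sigma$ be the class of models in which the stock price S is a positive càdlàg process, $e^{-rt}S_t$ is a martingale, and
$$[S]^c_t-\sigma^2\int_0^tS_u^2\,du\quad\text{is nondecreasing.}$$
Here $[S]^c$ is the continuous part of the quadratic variation. The filtration and the jumps are arbitrary, and volatility is not bounded above. The class contains the jump-diffusions with diffusion coefficient at least σ, and the local and stochastic volatility martingale models with floor σ.

In a given model, write
$$P^A(S_0,K,T)=\sup_{\tau\le T}\mathbb E\,e^{-r\tau}(K-S_\tau)^+,\qquad P^E(S_0,K,T)=\mathbb E\,e^{-rT}(K-S_T)^+ .$$
A subscript σ refers to the Black–Scholes model with volatility σ. In that model $P_\sigma[H](S_0,T)$ is the price of the European payoff $H(S_T)$, and $S^*(T)$ is the exercise boundary of the put. Without dividends, Lemma 3 of Du et al. (2019) and the remark after it give
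$$P^A(S_0,K,T)\le P^E(S_0,Ke^{rT},T)\le P^E(S_0,K,T)+K(1-e^{-rT}).\tag{1}$$
A volatility floor allows other payoffs in place of $(Ke^{rT}-S)^+$. The next lemma is the familiar convexity argument of El Karoui, Jeanblanc-Picqué, and Shreve (1998) and Bellamy and Jeanblanc (2000).

**Lemma 1** *Let H ≥ 0 be convex on (0, ∞), and let ε ≥ 0. Suppose that $P_\sigma[H](S,t)\ge (K-S)^+-\varepsilon$ for all S > 0 and 0 ≤ t ≤ T. Then, in every model of $\mathcal M_\sigma$,*
$$P^A(S_0,K,T)\le \mathbb E\,e^{-rT}H(S_T)+\varepsilon .$$

It remains to find H in the Black–Scholes model. By scaling, we take K = σ = 1 in all computations in that model. General parameters are recovered by replacing S, T and r with S/K, σ²T and r/σ². Put
$$x=\ln S,\qquad \mu=r-\tfrac12,\qquad \mathcal L=\tfrac12\partial_x^2+\mu\partial_x-r,\qquad L(t)=\ln\frac1{8\pi r^2t},$$
$$p(y,t)=(2\pi t)^{-1/2}e^{-y^2/2t},\qquad \Gamma(x,t)=e^{-rt}p(x+\mu t,t).$$
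Let $v(x,t)=P^A_\sigma(e^x,1,t)$ and $b(t)=\ln S^*(t)$. We use two groups of published facts.

**F1** (Carr et al., 1992; Jacka, 1991; Kim, 1990). The function b decreases from b(0+) = 0 to −ℓ. The price v is continuous and equals $1-e^x$ for x ≤ b(t). It is optimal to exercise on first entering this region, and
$$v(x,t)=P^E_\sigma(e^x,1,t)+r\int_0^t\!\int_{-\infty}^{b(s)}\Gamma(x-x',t-s)\,dx'\,ds.\tag{2}$$

**F2** (Chen & Chadam, 2007; Chen, Chadam, Jiang, & Zheng, 2008; see also Ekström, 2004). The function b is continuously differentiable and convex on (0, ∞), and $b(t)^2/t-L(t)\to0$ as t ↓ 0.

We also need an integral equation of the type used by Chen and Chadam (2007). Set
$$y=x+\mu t,\qquad \gamma(t)=-b(t)-\mu t,\qquad h(t)=2re^{rt}(\gamma'(t)+\mu).$$
Replace s by t − s in (2) and differentiate in t. Since $\mathcal L(1-e^x)^+$ is half the Dirac mass at 0 minus $r\mathbf 1_{\{x<0\}}$, we get
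$$2e^{rt}v_t=p(y,t)-\int_0^tp(y+\gamma(s),t-s)h(s)\,ds .$$
The left side vanishes for y < −γ(t). Differentiate in y and let y ↑ −γ(t). The jump relation for the single-layer heat potential gives
$$h(t)=\frac{\gamma(t)}t\,p(\gamma(t),t)-\int_0^t\frac{\gamma(t)-\gamma(s)}{t-s}\,p(\gamma(t)-\gamma(s),t-s)\,h(s)\,ds.\tag{3}$$

Unless stated otherwise, c and C denote positive absolute constants, and ≍ means equality up to such factors.

## 3 | UPPER BOUNDS FROM AN EXACT EUROPEAN PAYOFF

For R ≥ 1, define δ > 0 and $L_0$ by
$$L_0=L(\delta)=R(1+\delta).$$
The following lemma is the main technical step.

**Lemma 2** *Suppose R exceeds a sufficiently large absolute constant. For every r > 0, the function γ extends holomorphically from (0, δ) to the sector $\{0<|t|<\delta,\ |\arg t|<2\pi\}$ of the Riemann surface of the logarithm. On this sector,*
$$\gamma(t)=\sqrt t\,\alpha(t),\qquad \alpha(t)=\sqrt{L(t)+4\eta},$$
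*where η is holomorphic and |η| ≤ 1.*

We fix an absolute R for which Lemma 2 and Lemma 4 below both hold. The definition of δ reads $2\pi\delta e^{R(1+\delta)}=(e^\ell-1)^2$. Considering ℓ → 0 and ℓ → ∞, we obtain
$$\delta\asymp\frac{\ell^2}{1+\ell},\qquad L_0\asymp1+\ell,\qquad r\sqrt\delta\le1,\qquad r\delta\le 1.\tag{4}$$
In the original units, define
$$T_0=\frac{c_0\,\ell^2}{\sigma^2(1+\ell)},\qquad \ell=\ln\Big(1+\frac{\sigma^2}{2r}\Big),$$
where $c_0>0$ is a sufficiently small absolute constant.

**Theorem 3** *For all r, σ, K > 0 there is a unique continuous function F: (0, ∞) → ℝ whose Black–Scholes price converges absolutely for T ≤ T₀ and satisfies*
$$P^A_\sigma(S_0,K,T)=P_\sigma[F](S_0,T)\qquad\text{for all }0<T\le T_0,\ S_0\ge S^*(T).$$
*The function F vanishes on [K, ∞) and is real analytic on (0, K).*

**Proof** We extend v across the exercise boundary by a contour integral of the kind introduced by Hill (1967) for the noncharacteristic Cauchy problem. Lemma 2 then lets us follow the extension down to t = 0.

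*Step 1: The extension.* Consider the odd entire function
$$D(\xi)=\int_0^\infty e^{-k^2/2}\sinh(k\xi)\,dk=\xi\int_0^1e^{\xi^2(1-\theta^2)/2}\,d\theta .$$
Both expressions solve $D'=1+\xi D$ with D(0) = 0. The first gives
$$D(\xi)=\sqrt{\pi/2}\,e^{\xi^2/2}-\int_0^\infty e^{-k\xi-k^2/2}\,dk.$$
Using this for Re ξ ≥ 0, and oddness otherwise, we find
$$|D(\xi)|\le2\big(1+e^{\operatorname{Re}\xi^2/2}\big).\tag{5}$$
The kernel $N(y,\tau)=\tau^{-1/2}D(y/\sqrt\tau)$ is single valued and holomorphic for τ ≠ 0. It satisfies $N_\tau+\frac12N_{yy}=0$ and $N_y=(1+yN)/\tau$. For 0 < t < δ define
$$G(x,t)=\frac r{\pi i}\oint e^{r(s-t)}N\big(x+\mu t+\gamma(s),\,s-t\big)\,ds,\tag{6}$$
where the contour is a small counterclockwise circle around t. Then $G_t=\mathcal LG$.

At x = b(t), the first argument of N is γ(s) − γ(t), so the singularity at s = t is removable. Hence G(b(t), t) = 0, and the formula for $N_y$ gives $G_x(b(t),t)=2r$. It follows that
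$$U(x,t)=1-e^x+\int_{b(t)}^xG(x',t)\,dx'$$
solves $U_t=\mathcal LU$ on ℝ × (0, δ), and meets $1-e^x$ to first order along b.

Let $\tilde U$ equal U for x > b(t) and $1-e^x$ otherwise. In the sense of distributions, $(\partial_t-\mathcal L)\tilde U=r\mathbf 1_{\{x<b(t)\}}$. By (2), v satisfies the same equation. Thus $\tilde U-v$ solves the homogeneous equation and is analytic in x. It vanishes for x < b(t), and therefore everywhere. We conclude that U = v for x ≥ b(t).

*Step 2: The limit at expiry.* Let 0 < t ≤ δ/4. By Lemma 2, we may deform the contour in (6) to the boundary of the disc |s| < δ/2 slit along the negative axis. The origin causes no difficulty, because the integrand is bounded near s = 0. Write $\xi=(y+\gamma(s))/\sqrt{s-t}$, and assume that y = x + μt ≠ 0.

On the slit, $s=\lambda e^{\pm i\pi}$ and $|\gamma(s)|^2\le\lambda(L(\lambda)+8)$. Therefore
$$\operatorname{Re}\xi^2=\frac{(\operatorname{Im}\gamma)^2-(y+\operatorname{Re}\gamma)^2}{\lambda+t}\le\frac{|\gamma|^2-y^2/2}{\lambda+t}\le L(\lambda)+8-\frac{y^2}{2(\lambda+t)} .$$
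Since $e^{L(\lambda)/2}=1/(r\sqrt{8\pi\lambda})$, inequality (5) gives
$$r|N|\le \frac{Cr}{\sqrt\lambda}+\frac{Ce^{-y^2/(4(\lambda+t))}}{\sqrt{\lambda(\lambda+t)}}\le Cr\lambda^{-1/2}+C|y|^{-1/2}\lambda^{-3/4}.$$
The right side is integrable in λ and independent of t.

On the circle, |s − t| ≥ δ/4, so $|\xi|^2/2\le4y^2/\delta+2L_0+C$. Integrating over both parts and using (4), we get
$$|G(x,t)|\le C(\delta/y^2)^{1/4}+C\exp(4y^2/\delta+2L_0).\tag{7}$$

By dominated convergence, G extends continuously to t = 0 for x ≠ 0. The bound (7) is locally integrable in y. Hence U extends continuously to ℝ × [0, δ/4], with initial value
$$f(x)=1-e^x+\int_0^xG(x',0)\,dx'.$$
Define F(S) = f(ln S). Since U = v for x ≥ 0, F vanishes on [1, ∞).

For x in a small complex neighborhood of a negative number, $\operatorname{Re}\xi^2\le0$ on the slit near the origin. The integrand for G(x, 0) is then $O(\lambda^{-1/2})$, locally uniformly in x. Thus F is analytic on (0, 1).

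*Step 3: The pricing formula.* By (7), $|U|\le C_re^{5x^2/\delta}$ for t ≤ δ/4, with $C_r$ depending on r. Tychonoff's uniqueness theorem for the heat equation yields
$$U(x,t)=\int_{\mathbb R}\Gamma(x-x',t)f(x')\,dx'\qquad\text{for }0<t\le\delta/20 .$$
By (4), this range contains (0, T₀] when $c_0$ is small.

Finally, suppose that two payoffs have the stated property. Their prices are analytic in x for t < T₀ and agree on a half-line, so they agree everywhere. Letting t ↓ 0 proves uniqueness. □

Lemma 1 requires a convex payoff. The next lemma supplies convexity on a range of log strikes of length comparable to ℓ. Put a = γ(δ/4), so that $a^2\asymp\delta L_0\asymp\ell^2$.

**Lemma 4** *Let $0<s_0\le\delta/4$, $x=-\gamma(s_0)$ and $\alpha_0=\alpha(s_0)$. Then*
$$G(x,0)=\frac{2rx}{\alpha_0^2}\big(1+O(\alpha_0^{-1})\big),\qquad G_x(x,0)=\frac{2r}{\alpha_0^2}\big(1+O(\alpha_0^{-1})\big),$$
*with constants independent of r and of all sufficiently large R. In particular, for large R we have F′(1−) = −1 and F″ > 0 on $[e^{-a},1)$.*

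We can now state the robust bound.

**Theorem 5** *There is an absolute constant $c_1>0$ with the following property. Given r, σ, K > 0, let $K_0=Ke^{-a}$ and let ρ = F″ on $[K_0,K)$. The weight ρ is positive and bounded, and does not depend on the spot price, the maturity or the model. Let 0 < T ≤ T₀ and $\varepsilon(T)=\exp(-c_1\ell^2/\sigma^2T)$.*

*i. In every model of $\mathcal M_\sigma$ and for every $S_0>0$,*
$$P^A(S_0,K,T)\le P^E(S_0,K,T)+\int_{K_0}^KP^E(S_0,k,T)\rho(k)\,dk+K\varepsilon(T).$$

*ii. In the Black–Scholes model with volatility σ, the two sides differ by at most 2Kε(T) whenever $S_0\ge S^*(T)$.*

**Proof** Consider the convex payoff
$$H(S)=(1-S)^++\int_{e^{-a}}^1(k-S)^+\rho(k)\,dk,$$
and let $W(x,t)=P_\sigma[H](e^x,t)$. By Lemma 4, H = F on $[e^{-a},\infty)$. Below $e^{-a}$ the function H is affine, and $0\le H\le f(-a)-f'(-a)$.

For x′ ≤ −a, the relations (4) give $1+L_0+|x'|\le Cx'^2/\delta$. Thus (7) implies
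$$|H(e^{x'})-f(x')|\le\exp(Cx'^2/\delta)\qquad\text{for }x'\le-a .$$

Let t ≤ T₀ and x ≥ b(t). If $c_0$ is small, then γ(t) ≤ a/2 by Lemma 2. Hence $x+\mu t-x'\ge|x'|/2$ for x′ ≤ −a. Using $p+\sqrt t\,|p_y|\le Ct^{-1/2}e^{-y^2/4t}$, and decreasing $c_0$ if needed, we obtain
$$|W-U|+\sqrt t\,|W_x-U_x|\le\frac C{\sqrt t}\int_a^\infty \exp\Big(-\frac{u^2}{16t}+\frac{Cu^2}{\delta}\Big)du\le Ce^{-c_2\ell^2/t}.\tag{8}$$
The absolute constants C and $c_2>0$ do not change when $c_0$ is decreased further.

Next we bound the shortfall
$$d(t)=\sup_x\big[(1-e^x)^+-W(x,t)\big]^+$$
in two ways. Only S ≤ 1 matters, since W ≥ 0. As a function of S, W is convex, so it lies above its tangent at $S^*(t)\ge e^{-\ell}$. At that point the tangent to U is 1 − S. By (8) and $\sqrt t\le e^\ell$,
$$d(t)\le Ce^{\ell}t^{-1/2}e^{-c_2\ell^2/t}.$$
On the other hand, H ≥ 1 − S gives $d(t)\le1-e^{-rt}\le rt$. Take the geometric mean of the two estimates and use $r\sqrt t\le1$. This gives
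$$d(t)\le Ce^{\ell/2}e^{-c_2\ell^2/(2t)}.\tag{9}$$

Set $c_1=c_2/4$. Since $\ell^2/t\ge(1+\ell)/c_0$, the right sides of (8) and (9) are at most ε(t) when $c_0$ is small. As ε is increasing and d(0) = 0, Lemma 1 proves (i). Part (ii) follows from (8), because U = v for x ≥ b(t). □

The portfolio in Theorem 5 holds the European put with strike K, cash, and long positions in puts with lower strikes. In normalized units, $S^2F''=G_x-G$ at t = 0. Lemma 4 therefore gives, in the original units,
$$\rho(k)\sim\frac{r}{\sigma^2K\,\ln\big(K/(K-k)\big)}\qquad\text{as }k\uparrow K .$$

## 4 | TIGHTNESS ANALYSIS

Let $\mathcal H_T$ be the set of convex payoffs H ≥ 0 such that $P_\sigma[H](S,t)\ge(K-S)^+$ for all S > 0 and t ≤ T. By Lemma 1, these are exactly the nonnegative convex payoffs that bound the American put throughout $\mathcal M_\sigma$, for all spot prices and all maturities up to T. The Black–Scholes error of the best such bound is
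$$\Delta(S_0,T)=\inf_{H\in\mathcal H_T}P_\sigma[H](S_0,T)-P^A_\sigma(S_0,K,T).$$
Christensen (2014) does not require convexity, so the gap of his cheapest dominating European option is at most Δ.

### 4.1 | An estimate for all maturities

At $S_0=K$ and as T ↓ 0, the first bound in (1) exceeds the European put price by (1/2 + o(1))rTK. The true premium is o(T), by (2) and F2. The error of (1) is thus asymptotic to rTK/2. That bound needs no volatility floor, and the next result shows how much a floor gains.

**Corollary 6** *There are absolute constants c, C > 0 such that, for all r, σ, K, T > 0 and $S_0\ge S^*(T)$,*
$$0\le\Delta(S_0,T)\le CK\exp\Big(-\frac{c}{\sigma^2T}\,\ln^2\Big(1+\frac{\sigma^2}{2r}\Big)\Big).$$

**Proof** For T ≤ T₀, add the constant $e^{rT}\varepsilon(T)$ to the payoff H in the proof of Theorem 5. The result lies in $\mathcal H_T$, so Δ ≤ 2ε(T).

For T > T₀, use $(e^{rT}-S)^+\in\mathcal H_T$. By (1), Δ ≤ min(1, rT). If ℓ ≤ 1 or T ≥ ℓ², then ℓ²/T is bounded and the claim follows. Otherwise,
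$$rT\le\frac{\ell^2}{2(e^\ell-1)}\le Ce^{-\ell/2}\qquad\text{and}\qquad\frac{\ell^2}T\le\frac{2\ell}{c_0},$$
which again gives the claim. □

With the other parameters fixed, the gap is therefore smaller than every power of T as T ↓ 0. At a fixed maturity, it is smaller than every power of r as r ↓ 0.

### 4.2 | Optimality of the exponential order

**Theorem 7** *Fix r, σ, K > 0, and let F be the payoff of Theorem 3.*

*i. If F is convex on (0, ∞), then $F\in\mathcal H_{T_0}$, and Δ(S₀, T) = 0 for all T ≤ T₀ and $S_0\ge S^*(T)$.*

*ii. If F is not convex, then for every $S_0\ge K$ there are constants $M_1,M_2>0$, depending on the parameters and on $S_0$, such that*
$$e^{-M_1/T}\le\Delta(S_0,T)\le e^{-M_2/T}\qquad\text{for all sufficiently small }T .$$

**Proof** If F is convex, then F ≥ 0, because it vanishes on [1, ∞). Its price U is convex in S and tangent to 1 − S at $S^*(t)$. Hence $U\ge(1-S)^+$, which proves (i).

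The upper bound in (ii) follows from Corollary 6. In the rest of this proof, constants may depend on r and $x_0=\ln S_0$. Suppose the lower bound fails. Then there are $T_n\to0$ and $H_n\in\mathcal H_{T_n}$ whose prices $U_n$ satisfy
$$U_n(x_0,T_n)-v(x_0,T_n)\le e^{-n/T_n}.$$
By Lemma 1, $U_n\ge v$ for $t\le T_n$. Along the log price process, the discounted difference $U_n-v$ is a nonnegative martingale up to the optimal exercise time.

A path that stays above $b(T_n/2)$ during $[0,T_n/2]$ is not stopped in that period. For large n, F2 gives $b(T_n/2)\le-\sqrt{T_n}$. By the reflection principle, the density of the endpoints of such paths is at least $e^{-C/T_n}$ on [1, 2]. On that interval v = U. Consequently the function
$$J_n(z)=\int_1^z(U_n-U)(x,T_n/2)\,dx$$
satisfies $0\le J_n\le e^{-(n-C)/T_n}$ on [1, 2].

Fix M > 4. For complex |z| ≤ M, real x′ and T ≤ 1, comparison of the Gaussian exponents gives
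$$|\Gamma(z-x',T/2)|\le e^{C_M/T}\,\Gamma(x_0-x',T).$$
The prices of $H_n$ and |F| at $(x_0,T_n)$ stay bounded. Thus $J_n$ is entire and, after enlarging $C_M$, we have $|J_n|\le e^{C_M/T_n}$ for |z| ≤ M.

Apply the two-constants theorem to this disc slit along [1, 2]. It gives ϑ > 0, depending only on M, such that for large n
$$|J_n(z)|\le\exp\big((C_M-\vartheta(n-C))/T_n\big)\qquad\text{for }|z|\le M/2 .$$
Hence $J_n$ and $J_n'$ tend to zero locally uniformly. Since $U(x,T_n/2)\to f(x)$, also $U_n(x,T_n/2)\to f(x)$ for every x. Each $U_n$ is convex in S, so F is convex. This is a contradiction. □

## 5 | CONCLUSIONS AND FUTURE WORK

Up to maturity T₀, the Black–Scholes American put on a stock without dividends has the price of one fixed European claim throughout its continuation region. The part of this claim near the strike is a long portfolio of puts. With a small cash position, it bounds the American put in every model with the given volatility floor, and its error on the Black–Scholes continuation region is exponentially small.

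We have not determined which case of Theorem 7 occurs for a given r/σ². We have also not evaluated $c_0$ and $c_1$, so the results do not certify a numerical error for a particular contract. Explicit constants and an extension to dividend-paying stocks are natural next steps.

## APPENDIX

### Proof of Lemma 1

**Proof** Suppose first that H is Lipschitz. The function $W=P_\sigma[H]$ is convex in S, has linear growth, and is smooth for positive maturities. Let $Y_t=e^{-rt}W(S_t,T-t)$. On [0, T), Itô's formula and the Black–Scholes equation give
$$e^{rt}dY_t=W_S\,(dS_t-rS_t\,dt)+\tfrac12W_{SS}\,(d[S]^c_t-\sigma^2S_t^2dt)+dJ_t .$$
The derivatives are evaluated at $S_{t-}$, and J is the sum of the terms $W(S_t)-W(S_{t-})-W_S\cdot(S_t-S_{t-})$.

The first term on the right is the increment of a local martingale. The other two are nonnegative, by convexity and the volatility floor. Since Y is nonnegative and bounded by a multiple of 1 + S, it is a uniformly integrable submartingale on [0, T). Jensen's inequality covers a possible jump at T. Hence $\mathbb EY_\tau\le\mathbb EY_T$ for every stopping time τ ≤ T.

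This inequality extends to every convex H ≥ 0 by monotone approximation. Finally, $e^{-r\tau}(K-S_\tau)^+\le Y_\tau+\varepsilon$ by assumption. □

### Proof of Lemma 2

**Proof** We choose a clock in which the boundary is nearly a straight line of unit speed. The linearization of (3) at that line has an explicit inverse, which permits a contraction argument. In this proof c, C and ≍ do not depend on R.

*Step 1: The new clock.* Use L as a coordinate on the sector, so that $t=e^{-L}/(8\pi r^2)$ with Re L > $L_0$ and |Im L| < 2π. Put
$$z=L^2/8,\qquad V=\tfrac12\sqrt{L/t},\qquad\text{so that}\quad dz=-V^2dt .$$
Let Ω be the range of z. For u ≥ 0, the point z + u corresponds to $L_u=\sqrt{L^2+8u}$. Since $dL_u/du=4/L_u$, the real part of $L_u$ increases with u, and $|\operatorname{Im}L_u|$ does not. Thus Ω + u ⊂ Ω.

Let $\mathcal X$ be the Banach space of holomorphic functions η on Ω with finite norm $\|\eta\|=\sup|\eta|+\sup|\eta'|$, where η′ = dη/dz. Let $\mathcal Y$ be the space of bounded holomorphic functions on Ω. We consider $\|\eta\|\le\varepsilon_0$, for a small absolute $\varepsilon_0\le1$. The symbol o(1) denotes a quantity that tends to zero as R → ∞, uniformly in r, z and η.

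On the sector, Re L ≥ R(1 + |t|) and $r\sqrt{|t|}\le e^{-\operatorname{Re}L/2}$. Hence rt = o(1) and μ/V = o(1). For the trial function $\gamma=\sqrt t\,\alpha$ with $\alpha=\sqrt{L+4\eta}$, direct calculation gives $p(\gamma,t)=2re^{-2\eta}$ and
$$n:=\frac1V\frac{d\gamma}{dt}=\frac{L(1-\eta')+4\eta-1}{\alpha\sqrt L}=1-\eta'+o(1),\tag{A1}$$
$$m:=\frac h{2rV}=e^{rt}\Big(n+\frac\mu V\Big)=1-\eta'+o(1).$$

Let s be the time corresponding to z + u, and define
$$\chi(u)=\frac{V(t)}{V(s)}=\sqrt{L/L_u}\;e^{-(L_u-L)/2},$$
$$A=V(t)(\gamma(t)-\gamma(s))=\int_0^u\chi(w)\,n(z+w)\,dw,\qquad B=V(t)^2(t-s)=\int_0^u\chi(w)^2dw .$$
Dividing (3) by 2rV(t) turns it into Φ(η) = 0, where
$$\Phi(\eta)(z)=m(z)-\frac{2\alpha}{\sqrt L}e^{-2\eta(z)}+\int_0^\infty\mathcal K(z,u)\,m(z+u)\,du,\qquad\mathcal K=\frac{\chi A\,e^{-A^2/(2B)}}{\sqrt{2\pi}\,B^{3/2}} .$$

*Step 2: The limiting equation.* Put $\theta=\operatorname{Re}(L_u-L)$. From $dL_u/du=4/L_u$ we obtain
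$$\frac{du}{d\theta}\asymp|L|+\theta,\qquad|\chi|\asymp\Big(1+\frac\theta{|L|}\Big)^{-1/2}e^{-\theta/2},\qquad|\arg\chi|\le \frac{C(1+\theta)}R .$$
For j = 1, 2, it follows that $\int_0^u|\chi|^j\asymp|L|\min(\theta,1)$. The same estimate holds when the integrand carries the extra factor 1 + θ. Therefore
$$A=\big(1+O(\varepsilon_0)+o(1)\big)\int_0^u|\chi|,\qquad B=\big(1+o(1)\big)\int_0^u|\chi|^2,$$
uniformly in u.

For small $\varepsilon_0$ and large R, the arguments of A and B lie in [−π/12, π/12]. We take the principal branch of $B^{3/2}$, and we have $\operatorname{Re}(A^2/B)\ge c|L|\min(\theta,1)$.

If θ ≤ 1, then u ≍ |L|θ, and $|\mathcal K|\le Cu^{-1/2}e^{-cu}$. If θ > 1, then $|\mathcal K|\le Ce^{-c(|L|+\theta)}$, while $\sqrt u\le C(|L|+\theta)$. In both cases,
$$|\mathcal K(z,u)|\le Cu^{-1/2}e^{-c\sqrt u}.\tag{A2}$$
In particular, Φ takes values in $\mathcal Y$.

For u in a bounded interval we have χ = 1 + o(1), B = u(1 + o(1)) and A = uQ(1 + o(1)), where
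$$Q=1+\frac{\eta(z)-\eta(z+u)}u,\qquad|Q-1|\le\|\eta\| .$$
Together with (A2), this gives
$$\Phi(\eta)=1-\eta'-2e^{-2\eta}+\int_0^\infty\frac{Qe^{-Q^2u/2}}{\sqrt{2\pi u}}\big(1-\eta'(z+u)\big)\,du+o(1).$$
The main term vanishes at η = 0. Taylor expansion yields
$$\sup_\Omega|\Phi(\eta)-\Lambda\eta|\le C\|\eta\|^2+o(1),\tag{A3}$$
where
$$\Lambda\eta=4\eta-\eta'+\int_0^\infty\frac{e^{-u/2}}{\sqrt{2\pi u}}\Big[(1-u)\frac{\eta(z)-\eta(z+u)}u-\eta'(z+u)\Big]du .$$

*Step 3: The inverse of Λ.* The map $\eta\mapsto\phi=\eta-\eta'$ is an isomorphism from $\mathcal X$ onto $\mathcal Y$, with inverse $\eta(z)=\int_0^\infty e^{-u}\phi(z+u)\,du$. The difference quotient in Λ is an average of −η′. Hence
$$\Lambda\eta(z)=\int_{[0,\infty)}\phi(z+u)\,\nu(du)$$
for a fixed finite signed measure ν.

To identify ν, take $\eta=e^{-\omega z}$ with ω > 0, and put $\kappa=\sqrt{1+2\omega}$. Then
$$\frac{\Lambda\eta}\eta=4+\omega+(\kappa-1)-\Big(1-\frac1\kappa\Big)+\frac\omega\kappa=\frac{(\kappa+1)^3}{2\kappa}.$$
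Since φ = (1 + ω)η, the Laplace transform of ν satisfies
$$\frac1{\hat\nu(\omega)}=\frac{\kappa(\kappa^2+1)}{(\kappa+1)^3}=\Big(1-\frac\psi2\Big)\Big(1-\psi+\frac{\psi^2}2\Big),\qquad\psi=\frac2{\kappa+1}.$$
Now $\psi=\int_0^1(1+2\omega w)^{-1/2}dw$. This is the Laplace transform of the product of a uniform variable on (0, 1) and an independent squared standard normal variable. So ν has a convolution inverse among finite signed measures on [0, ∞). It follows that $\Lambda:\mathcal X\to\mathcal Y$ is invertible, with $\|\Lambda^{-1}\|\le C$.

*Step 4: The fixed point.* For each z, the value (Φ − Λ)(η)(z) is holomorphic in η along complex lines, by (A2). Let $\varepsilon_1\le\varepsilon_0/2$. Cauchy's estimate and (A3) show that Φ − Λ has Lipschitz constant at most $C\varepsilon_1+o(1)/\varepsilon_1$ on the ball $\|\eta\|\le\varepsilon_1$.

Choose $\varepsilon_1$ small and then R large. The map $\eta\mapsto\eta-\Lambda^{-1}\Phi(\eta)$ is then a contraction of this ball into the ball of radius $\varepsilon_1/2$. Its fixed point η solves Φ(η) = 0.

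*Step 5: Identification with the exercise boundary.* The value Φ(η)(z) depends only on η along z + [0, ∞). Steps 1–4 apply, with the same constants, to complex-valued $C^1$ functions of finite norm on any real half-line $[z_1,\infty)\subset\Omega$. On such a half-line, the restriction of η is therefore the only solution with norm at most $\varepsilon_1$.

Define $\eta_*$ from the true boundary by $\gamma^2=t(L+4\eta_*)$. It solves the equation on each half-line where the true γ is positive. By F2, $\eta_*\to0$ as z → ∞. Moreover, $-b(t)\sim\sqrt{tL(t)}$ is regularly varying with index 1/2, and b′ is monotone. The monotone density theorem gives $-b'\sim V$, so n → 1. The exact formula in (A1) then shows that $\eta_*'\to0$. Hence $\eta_*=\eta$ on some half-line.

Suppose that the maximal half-line of agreement had its endpoint inside Ω. On that half-line $\|\eta_*\|\le\varepsilon_1/2$ and γ > 0. Since b is $C^1$, we would have γ > 0 and $\|\eta_*\|\le\varepsilon_1$ on a slightly longer half-line. Uniqueness would extend the agreement, a contradiction. So $\eta_*=\eta$ for all t ∈ (0, δ). □

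### Proof of Lemma 4

**Proof** The second formula for D gives $|D(\xi)|\le C/(1+|\xi|)$ when ξ is within angle π/6 of the imaginary axis. Within angle π/8, Cauchy's estimate then gives
$$|D^{(j)}(\xi)|\le C(1+|\xi|)^{-1-j},\qquad j=0,1,2.\tag{A4}$$

In the integral for G(x, 0), deform the boundary of the slit disc to the cardioid
$$s=s_0(1-i\theta)^{-2},\qquad\theta\in\mathbb R .$$
To justify this at the origin, put $\xi=(x+\gamma(s))/\sqrt s$. For small |s| with 3π/4 ≤ |arg s| ≤ π, we have $\operatorname{Re}\xi^2\le0$. By (5), the integrand there is $O(|s|^{-1/2})$, so small connecting arcs contribute nothing in the limit. This estimate is uniform in a complex neighborhood of x, so we may also differentiate in x with the contour held fixed.

Since $ds/s=2i\,d\theta/(1-i\theta)$, we obtain
$$G(x,0)=\frac{2r\sqrt{s_0}}\pi\int_{\mathbb R}\frac{e^{rs}D(\xi)}{(1-i\theta)^2}\,d\theta,\qquad G_x(x,0)=\frac{2r}\pi\int_{\mathbb R}\frac{e^{rs}D'(\xi)}{1-i\theta}\,d\theta .\tag{A5}$$

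Because $x=-\alpha_0\sqrt{s_0}$, on the cardioid we have $\xi=i\alpha_0\theta+\alpha(s)-\alpha_0$. In the L-plane, the half-strip Re L ≥ L(s₀), |Im L| ≤ π lies at distance more than 1 from the boundary of the domain of η. Cauchy's estimate gives |dη/dL| ≤ 1 there, and so $|d\alpha/dL|\le C/\alpha_0$. Also $|L(s)-L(s_0)|=2|\ln(1-i\theta)|\le2|\theta|$. Hence
$$\xi=i\alpha_0\theta\,\big(1+O(\alpha_0^{-2})\big).$$
Furthermore, $|rs|\le rs_0\le e^{-L(s_0)/2}\sqrt{L(s_0)}=O(\alpha_0^{-2})$. By (A4),
$$|e^{rs}D^{(j)}(\xi)-D^{(j)}(i\alpha_0\theta)|\le C\alpha_0^{-2}(1+\alpha_0|\theta|)^{-1-j},\qquad j=0,1 .$$
We may therefore replace $e^{rs}D^{(j)}(\xi)$ by $D^{(j)}(i\alpha_0\theta)$ in (A5). The error is $O(\alpha_0^{-2})$ in the first integral and $O(\alpha_0^{-3})$ in the second.

For real λ, we have $\int_{\mathbb R}e^{-i\lambda\theta}(1-i\theta)^{-2}d\theta=2\pi\lambda e^{-\lambda}\mathbf 1_{\{\lambda>0\}}$. With the first formula for D, this gives
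$$I:=\int_{\mathbb R}\frac{D(i\alpha_0\theta)}{(1-i\theta)^2}\,d\theta=-\pi\int_0^\infty\alpha_0k\,e^{-\alpha_0k-k^2/2}\,dk=-\frac\pi{\alpha_0}\big(1+O(\alpha_0^{-2})\big).$$
Integration by parts gives
$$\int_{\mathbb R}\frac{D'(i\alpha_0\theta)}{1-i\theta}\,d\theta=-\frac I{\alpha_0}.$$
Substituting in (A5) proves both formulas of the lemma.

Every x ∈ [−a, 0) has the form $-\gamma(s_0)$ with $0<s_0\le\delta/4$, and $\alpha_0^2\ge R-4$. For large R we thus have $G(x,0)<0<G_x(x,0)$ on [−a, 0). Hence $S^2F''(S)=G_x(x,0)-G(x,0)>0$ there. Finally, G(x, 0) → 0 as x ↑ 0, which gives F′(1−) = −1. □
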